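# Approximate Velocity Tracking for the Navier–Stokes Equation with Time Delay in the Convection: Local Controls, One Actuator and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incompressible Navier–Stokes equation with a delay $r>0$ in the convecting velocity is considered in a smooth, bounded and connected domain of dimension two or three, with the no-slip condition and $H^1$ data. It is shown that a force supported in an arbitrarily small open set makes the velocity follow any prescribed solenoidal field tangent to the boundary, in the whole domain, up to an arbitrarily small error in $L^p(r,T;L^2)$ for $p<2$. From the time $3r$ on, the same is achieved by one scalar input multiplying a fixed generic profile. On a window of length $r$ that starts after these waiting times, the tracking is uniform in time. If some open part of the domain is uncontrolled, then the exponent $2$, the window length $r$ and, for local controls, the waiting time $r$ are optimal. Local controls also track the rotational part of the velocity outside the control region, uniformly on compact subintervals of $(r,T]$. Together with $L^1$ tracking, this is in general impossible without the delay. Consequences for optimal control problems with a vanishing Tikhonov parameter are derived.

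**Mathematics Subject Classification.** 93B05, 35Q30, 49J20, 76D55.

**Keywords.** Delayed Navier–Stokes equation, Velocity tracking, Local control, Scalar input, Approximate controllability, Tikhonov regularization.

## 1. Introduction

The velocity tracking problem asks for a force under which a viscous fluid stays close to a desired motion during a given period of time. It has been a model problem of flow control since the work of Abergel and Temam [1], see for instance [15]. For a fixed cost of the control, the theory provides optimal solutions, optimality systems and convergent schemes. It says little about which motions can be followed at all when the control is cheap but acts only on a small part of the fluid. Outside the control region the velocity obeys the uncontrolled equation, so one expects that only solutions of that equation can be followed there.

We show that this expectation fails when the convection is delayed, and we determine the Lebesgue norms in time for which it fails. A delay in the convection has been used as a regularization of the Navier–Stokes equation in [6, 25]. Peralta and Simon [22] analyzed the corresponding tracking problem in two dimensions and computed optimal controls supported in a subdomain. They left open the behavior of the optimal solutions as the Tikhonov parameter tends to zero, and this question is our starting point.

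Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be open, bounded and connected, with boundary $\Gamma$ of class $C^\infty$. The control region is a nonempty open set $\omega\subset\Omega$ such that $O:=\Omega\setminus\bar\omega$ is nonempty. Given $\nu,r,T>0$, the state equation is

$$
\begin{cases}
\partial_tu-\nu\Delta u+(u^r\cdot\nabla)u+\nabla\varpi=f+q,\quad \operatorname{div}u=0&\text{in }(0,T)\times\Omega,\\
u=0&\text{on }(0,T)\times\Gamma,\\
u(0)=u_0&\text{in }\Omega,\\
u=z&\text{in }(-r,0)\times\Omega.
\end{cases}\tag{1.1}
$$

Here $u^r(t):=u(t-r)$, $\varpi$ is the pressure, $f$ is a given square integrable force and $q$ is the control. The initial velocity $u_0$ and the history $z$ are solenoidal and bounded in $H_0^1(\Omega)^d$, with no restriction on their size. We consider *local controls*, which are smooth and supported in $\omega$, and controls with *one actuator*, which have the form $q(t,x)=\theta(t)g(x)$ with a fixed profile $g$ supported in $\omega$. Let $H$ be the space of square integrable solenoidal fields tangent to $\Gamma$.

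Our main result, Theorem 4.5, contains the following statement. Let $g$ belong to a certain dense $G_\delta$ set of smooth profiles supported in a ball in $\omega$. This set does not depend on $\nu$, $r$, $T$ or the data. Then for every $T>3r$, $1\le p<2$ and $u_d\in L^p(3r,T;H)$,

$$
\inf_{\theta\in C_0^\infty(0,T)}\int_{3r}^T\|u(t)-u_d(t)\|_{L^2(\Omega)}^p\,\mathrm dt=0,\qquad\text{where }q=\theta g.\tag{1.2}
$$

Thus one real function of time steers the entire velocity field along an arbitrary path. For local controls, $3r$ can be replaced by $r$, and by no smaller time. More generally, let the exponent be a step function $p(t)$. After the waiting time, every target can be approximated if and only if

$$
\frac1{p(t)}+\frac1{p(t-r)}>1
$$

for almost every $t$ such that both $t$ and $t-r$ are observed. In particular, tracking in $L^2$ is possible exactly on windows of length at most $r$, and on these it is even uniform. It follows that local controls make (1.1) globally approximately controllable in the phase space $C([-r,0],H)$ at every time $T>2r$, and that the threshold $2r$ is optimal.

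We also compare the equations with and without delay. In Theorem 4.9, local controls track the velocity in $L^p$ and, at the same time, its rotational part in $O$ uniformly in time. For $r=0$, only targets that solve the Navier–Stokes equation in $O$ can be tracked in this sense, see Proposition 4.10. Finally, Theorem 5.1 gives conditions under which the state equation disappears from the optimal control problem in the limit of a vanishing Tikhonov parameter, and conditions under which it does not.

The closest earlier results concern the equation without delay and the velocity at one instant. Small-time global controllability by a localized control was proved for Navier slip conditions in [8], and recently for the no-slip condition in [26, 27]. The scalar controls in [18] have a prescribed direction, but depend on both space and time. Agrachev [2] asked for controls that are both localized and finite-dimensional, and this problem is treated on the torus in [21, 28]. Small-time controllability allows one to restart the flow on a fine time grid. It does not make the velocity small during the transitions, and therefore does not give a statement like (1.2). The velocity and the particle trajectories are controlled simultaneously in [20], by Fourier modes acting on the whole torus. Tracking of a boundary trace for the heat equation is studied in [5], and null controllability of linear parabolic equations with delay in [4]. We know of no earlier result on the tracking of arbitrary velocity fields by a localized force.

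The mechanism is the following. Through the pressure, a rapidly oscillating force in $\omega$ creates a potential flow in all of $O$. Without delay, the interaction of this flow with itself is a gradient and has no effect. With delay, the potential flow created at time $t-r$ convects a different one created at time $t$, and $(\nabla\phi_1\cdot\nabla)\nabla\phi_2$ is in general not a gradient. Its time average is a force that acts far from $\omega$.

Several of the tools are borrowed. The successive enlargement of the control space by fast oscillations is the method of Agrachev and Sarychev [3], see also [24]. Concentration in time, with the same threshold $p=2$, was used by Cheskidov and Luo [7] to construct weak solutions, and the generation of stresses by plane waves is familiar from [9]. Fast oscillations also underlie [26], where their brackets produce an effective drift. The density statement of Theorem 3.1 is close to the approximation of drifts in that paper and to the linearized local Calderón problem [11, 19]. We give an elementary proof of the version needed here, using an idea of M. Riesz [23] and a classical argument for spherical means [16].

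Section 2 contains the analysis of the state equation and of its response to oscillating controls. The forces generated by the convection are studied in Sect. 3. The tracking theorems are proved in Sect. 4 and applied to optimal control in Sect. 5. Three elementary lemmas are collected in the Appendix.

## 2. Analysis of the State Equation

### 2.1. Preliminaries

Let $I:=(0,T)$, $I_r:=(-r,0)$, $X:=L^2(\Omega)^d$ and $Q:=L^2(I,X)$. The space $V:=H\cap H_0^1(\Omega)^d$ carries the norm $\|v\|_V=\|\nabla v\|_{L^2}$, and the embeddings $V\subset H\subset V^*$ are compact. The Leray projection $P:X\to H$ is bounded on $W^{k,s}(\Omega)^d$ for all integers $k\ge0$ and $1<s<\infty$. The Stokes operator is $A=-P\Delta$, with $D(A)=V\cap H^2(\Omega)^d$. We abbreviate $L^s(\Omega)^d$ by $L^s$ and put

$$
Z:=H\cap C^\infty(\bar\Omega)^d.
$$

The elements of $Z$ need not vanish on $\Gamma$. For $a,b\in L^4$, define $B(a,b)\in V^*$ by

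$$
\langle B(a,b),\varphi\rangle:=-\int_\Omega b\cdot(a\cdot\nabla)\varphi\,\mathrm dx,\qquad\text{so that}\quad\|B(a,b)\|_{V^*}\le\|a\|_{L^4}\|b\|_{L^4}.\tag{2.1}
$$

If $a$ is solenoidal, $b\in H^1(\Omega)^d$ and $(a\cdot\nabla)b\in X$, then $B(a,b)=P((a\cdot\nabla)b)$. In particular, $B$ maps $Z\times Z$ into $Z$. Also, $\langle B(a,v),v\rangle=0$ for $a,v\in V$.

We use the spaces

$$
V^2(I):=C(\bar I,H)\cap L^2(I,V),\qquad H^{2,1}(I):=L^2(I,D(A))\cap H^1(I,H)\subset C(\bar I,V).
$$

By the Aubin–Lions–Simon lemma, $H^{2,1}(I)$ is compactly embedded in $V^2(I)$ and in $C(\bar I,L^4)$. The Stokes solution operator

$$
(\Lambda h)(t):=\int_0^te^{-\nu(t-s)A}h(s)\,\mathrm ds
$$

is bounded from $L^2(I,H)$ into $H^{2,1}(I)$.

Let $P_O$ be the orthogonal projection of $L^2(O)^d$ onto the closure of the solenoidal fields in $C_0^\infty(O)^d$. Its kernel consists of the gradients, and we call $P_Ov$ the *rotational part* of $v$ in $O$. The letter $c$ denotes constants that may change from line to line. The following assumption is in force throughout the paper.

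**(A)** $u_0\in V$, $z\in L^\infty(I_r,V)$ and $f\in Q$.

The next lemma will account for the boundary layers.

**Lemma 2.1.** *If $a\in Z$ and $T'>0$, then $t\mapsto Ae^{-\nu tA}a$ belongs to $L^1(0,T';L^4)$.*

*Proof.* For $0<s<1/4$ one has $D(A^s)=H\cap H^{2s}(\Omega)^d$, see [12]. Thus $a\in D(A^{1/8})$ and $\|Ae^{-\nu tA}a\|_{L^2}\le ct^{-7/8}$. The Stokes semigroup is analytic on $H\cap L^6$ by [13], so that $\|Ae^{-\nu tA}a\|_{L^6}\le ct^{-1}$ for $t\le T'$. Since $\|v\|_{L^4}\le\|v\|_{L^2}^{1/4}\|v\|_{L^6}^{3/4}$, we obtain $\|Ae^{-\nu tA}a\|_{L^4}\le ct^{-31/32}$. □

### 2.2. Well-Posedness and Stability

We write (1.1) as

$$
\partial_tu+\nu Au+B(u^r,u)=P(f+q),\qquad u(0)=u_0,\qquad u=z\ \text{ on }I_r.\tag{2.2}
$$

For $d=2$, the existence statement below is [22, Theorem 2.3]. It is important for us that the constant in the stability estimate involves no derivative of the approximate solution.

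**Theorem 2.2.** *For each $q\in Q$, the equation (2.2) has a unique solution $u=:S(q)\in H^{2,1}(I)$. Let $y\in H^{2,1}(I)$ satisfy $y(0)=u_0$, put $y=z$ on $I_r$, and define*

$$
\mathcal R:=\partial_ty+\nu Ay+B(y^r,y)-P(f+q).
$$

*Then, with $c$ depending only on $\Omega$, $\nu$, $r$ and $T$,*

$$
\|S(q)-y\|_{V^2(I)}\le c\,(1+\|y\|_{L^\infty(I,L^4)})^{\lceil T/r\rceil}\,\|\mathcal R\|_{L^2(I,V^*)}.\tag{2.3}
$$

*Proof.* On $(0,r)$, the equation is linear with a drift $u^r\in L^\infty(0,r;V)$. In both dimensions,

$$
\|(u^r\cdot\nabla)u\|_X\le\|u^r\|_{L^6}\|\nabla u\|_{L^3}\le c\|u^r\|_V\|u\|_V^{1/2}\|Au\|_H^{1/2}.\tag{2.4}
$$

Testing the spectral Galerkin approximations with $Au$ therefore gives

$$
\frac{\mathrm d}{\mathrm dt}\|u\|_V^2+\nu\|Au\|_H^2\le c\|u^r\|_V^4\|u\|_V^2+c\|f+q\|_X^2.
$$

The Gronwall lemma and (2.4) yield a solution in $H^{2,1}(0,r)\subset C([0,r],V)$. This solution is an admissible drift on the next interval of length $r$, and existence follows in finitely many steps.

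For any solution $u\in H^{2,1}(I)$, the difference $v=u-y$ vanishes for $t\le0$ and satisfies

$$
\partial_tv+\nu Av+B(u^r,v)=-\mathcal R-B(v^r,y).
$$

Testing with $v$ and using (2.1), we get

$$
\frac{\mathrm d}{\mathrm dt}\|v\|_H^2+\nu\|v\|_V^2\le c\|\mathcal R\|_{V^*}^2+c\|y\|_{L^4}^2\|v^r\|_V^2.
$$

Let $n_k$ be the norm of $v$ in $V^2(0,\min\{kr,T\})$, with $n_0=0$. Then

$$
n_k\le c\big(\|\mathcal R\|_{L^2(I,V^*)}+\|y\|_{L^\infty(I,L^4)}\,n_{k-1}\big).
$$

This proves (2.3), and hence also uniqueness. □

### 2.3. Rapidly Oscillating Controls

Functions in $C_0^\infty(I)$ are extended by zero to the real line.

**Theorem 2.3.** *Let $a_1,a_2\in Z$ and $\xi_N=\beta_{1,N}a_1+\beta_{2,N}a_2$, where $\beta_{j,N}\in C_0^\infty(I)$ and $\beta_{j,N}\overset{*}{\rightharpoonup}0$ in $L^\infty(I)$ as $N\to\infty$. Suppose that $q_N\rightharpoonup q$ in $Q$ and $B(\xi_N^r,\xi_N)\rightharpoonup-h$ in $L^2(I,H)$. Then*

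$$
S(q_N+\partial_t\xi_N)=S(q+h)+\xi_N+e_N+v_N,\tag{2.5}
$$

*where $e_N:=\Lambda\partial_t\xi_N-\xi_N\to0$ in $C(\bar I,L^4)$ and $v_N\to0$ in $V^2(I)$. If $a_1$ and $a_2$ are gradients in $O$, then $\nabla\times e_N\to0$ uniformly on $\bar I\times K$ for every compact $K\subset O$.*

*Proof.* An integration by parts, justified by Lemma 2.1, gives

$$
e_N(t)=-\nu\sum_{j=1}^2\int_0^t\beta_{j,N}(s)\,Ae^{-\nu(t-s)A}a_j\,\mathrm ds.
$$

This formula makes sense for all $t\ge0$. By Lemmas 2.1 and 7.1, $e_N\to0$ in $C([0,T+1],L^4)$.

Let $u=S(q+h)$ and

$$
\rho_N:=B(u^r,\xi_N)+B(\xi_N^r,u)+B(\xi_N^r,\xi_N)+h+P(q-q_N).
$$

The first two terms are sums of fixed elements of $L^2(I,H)$ multiplied by $\beta_{j,N}$ or $\beta_{j,N}^r$. Hence $\rho_N\rightharpoonup0$ in $L^2(I,H)$. By compactness, $w_N:=-\Lambda\rho_N\to0$ in $V^2(I)$ and in $C(\bar I,L^4)$.

Consider

$$
y_N:=u+\Lambda\partial_t\xi_N+w_N=u+\xi_N+e_N+w_N\in H^{2,1}(I),
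$$

with $y_N=z$ on $I_r$. We have $y_N(0)=u_0$ and

$$
\partial_ty_N+\nu Ay_N=P(f+q_N)+\partial_t\xi_N-B(u^r+\xi_N^r,u+\xi_N).
$$

The residual of $y_N$ for the control $q_N+\partial_t\xi_N$ is therefore

$$
\mathcal R_N=B(y_N^r,y_N)-B(u^r+\xi_N^r,u+\xi_N).
$$

In $L^\infty(-r,T;L^4)$, the sequence $u+\xi_N$ is bounded and $y_N-(u+\xi_N)\to0$. Thus $\mathcal R_N\to0$ in $L^2(I,V^*)$ by (2.1). Now (2.3) shows that $S(q_N+\partial_t\xi_N)-y_N\to0$ in $V^2(I)$, which proves (2.5).

Finally, suppose that $a_1$ and $a_2$ are gradients in $O$, so that $\nabla\times\xi_N=0$ there. Then $\nabla\times e_N=\nabla\times\Lambda\partial_t\xi_N$ in $O$. Extended by zero to negative times, this function solves the homogeneous heat equation with diffusivity $\nu$ in $(-1,T+1)\times O$. It tends to zero in the sense of distributions, hence locally uniformly by hypoellipticity [17, Theorem 4.4.2]. □

**Remark 2.4.** With $\xi_N=0$, we see that $q_N\rightharpoonup q$ in $Q$ implies $S(q_N)\to S(q)$ in $V^2(I)$.

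## 3. Analysis of the Forces Generated by the Convection

The results of this section involve neither time nor viscosity. Fix open balls $\omega_0$ and $\omega_1$ with $\bar\omega_0\subset\omega_1$ and $\bar\omega_1\subset\omega$, and let

$$
G:=\{P\operatorname{div}R:\ R\in C_0^\infty(\omega_0)^{d\times d},\ R=R^\top\}\subset Z.
$$

Every element of $G$ is a gradient in $\Omega\setminus\bar\omega_0$. The open ball with center $y$ and radius $\delta$ is denoted by $\mathbb B_\delta(y)$.

### 3.1. Products of Potential Flows

**Theorem 3.1.** *The linear span of $G\cup\{B(a,b):a,b\in G\}$ is dense in $V^*$.*

*Proof.* Let $w\in V$ annihilate this set. We have to show that $w=0$. Define the skew-symmetric matrix field $W_{ij}:=\partial_iw_j-\partial_jw_i$. Then

$$
\int_\Omega a\cdot Wb\,\mathrm dx=\langle B(b,a)-B(a,b),w\rangle=0\qquad\forall a,b\in G.\tag{3.1}
$$

*Step 1. The ball $\omega_0$.* Since $w$ annihilates $G$, its symmetric gradient vanishes in $\omega_0$. Thus $w$ is a rigid motion there, and $W$ equals a constant matrix $W_0$ in $\omega_0$. Put $F:=W-W_0$. We claim that

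$$
\int_\Omega a\cdot Fb\,\mathrm dx=0\qquad\forall a,b\in G.\tag{3.2}
$$

If $d=2$, then each $b\in G$ has a stream function, because its extension by zero is solenoidal in $\mathbb R^2$. Hence $W_0b$ is a gradient, which is orthogonal to $a$, and (3.2) follows from (3.1).

If $d=3$, write $a\cdot W_0b=e\cdot(a\times b)$ with $e\in\mathbb R^3$. For solenoidal $\psi\in C_0^\infty(\omega_0)^3$, we have $\Delta\psi=\operatorname{div}(\nabla\psi+\nabla\psi^\top)\in G$. Take $a=\Delta\psi\neq0$ and $b=\nabla\times(e\cdot\nabla)a$, which are both of this form. Since $\nabla\times(e\times a)=-(e\cdot\nabla)a$, (3.1) gives

$$
0=\int_\Omega b\cdot(e\times a)\,\mathrm dx=-\|(e\cdot\nabla)a\|_X^2.
$$

As $a$ has compact support, $e=0$. Thus $W_0=0$ and (3.2) holds again.

*Step 2. Analytic continuation in the position of the sources.* Let $s_d$ be the area of the unit sphere and $n$ the outward normal. For $y\in\Omega$, define

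$$
k(x,y):=k_0(x,y)+k_1(x,y),\qquad k_0(x,y):=\frac{x-y}{|x-y|^d},
$$

where $k_1(\cdot,y)$ is the gradient of the harmonic function in $\Omega$ with Neumann data $s_d/|\Gamma|-k_0(\cdot,y)\cdot n$. These data have mean zero and depend harmonically on $y$. By elliptic regularity, $y\mapsto k_1(\cdot,y)$ is a harmonic map from $\Omega$ into $C(\bar\Omega)^d$. Since $k\cdot n$ on $\Gamma$ does not depend on $y$, we have

$$
Pg=g-\frac1{s_d}\int_{\omega_0}k(\cdot,y)\operatorname{div}g(y)\,\mathrm dy\qquad\forall g\in C_0^\infty(\omega_0)^d.\tag{3.3}
$$

Let $U$ be the connected component of $\Omega\setminus\operatorname{supp}F$ that contains $\omega_0$. The function

$$
M(y,y'):=\int_\Omega k(x,y)\cdot F(x)k(x,y')\,\mathrm dx,\qquad y,y'\in U,
$$

is smooth and harmonic in each of its two variables. Hence it is real analytic in $U\times U$. Insert $a=P\operatorname{div}R$ and $b=P\operatorname{div}R'$ in (3.2) and use (3.3). Since $F=0$ in $\omega_0$ and the symmetric tensors $R,R'$ are arbitrary, we find

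$$
\partial_y^\mu\partial_{y'}^{\mu'}M=0\qquad\text{whenever }|\mu|\ge2,\ |\mu'|\ge2.\tag{3.4}
$$

This holds first in $\omega_0\times\omega_0$, and then in $U\times U$ by analyticity.

*Step 3. Moment estimates.* Suppose that $U\ne\Omega$. Then there is a point $x_0\in\Omega\cap\partial U$, and $x_0\in\operatorname{supp}F$. Let $2\rho:=\operatorname{dist}(x_0,\Gamma)$, choose $y_0\in U$ with $|y_0-x_0|<10^{-4}\rho$, and put

$$
3\delta:=\operatorname{dist}(y_0,\operatorname{supp}F)\in(0,10^{-4}\rho).\tag{3.5}
$$

Fix $y\in\mathbb B_\delta(y_0)$. The closure of $\mathbb B_\delta(y)$ lies in $U$, and the closure of $\mathbb B_\rho(y)$ lies in $\Omega$.

Write $M=M_{00}+M_{01}+M_{10}+M_{11}$ according to the splitting $k=k_0+k_1$ in the two factors, and let $\mathcal D:=2\nabla_y\cdot\nabla_{y'}$. For a function $E$ that is harmonic in each variable, $(\mathcal D^\ell E)(y,y)=\Delta_y^\ell[E(y,y)]$. The skew-symmetry of $F$ gives

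$$
(\nabla_{y'}M_{00})(y,y)=\int_\Omega\frac{F(x)(x-y)}{|x-y|^{2d}}\,\mathrm dx.
$$

Using $\Delta(x_i|x|^{-s})=s(s-d)x_i|x|^{-s-2}$ repeatedly, we obtain

$$
(\mathcal D^\ell\nabla_{y'}M_{00})(y,y)=\gamma_\ell\int_\Omega\frac{F(x)(x-y)}{|x-y|^{2d+2\ell}}\,\mathrm dx,\qquad\gamma_\ell:=\prod_{j=0}^{\ell-1}(2d+2j)(d+2j)\ge(\ell!)^2.\tag{3.6}
$$

Each of the other three functions $\nabla_{y'}M_{ij}$ is bounded and separately harmonic on $\mathbb B_\delta(y)\times\mathbb B_\rho(y)$ or on $\mathbb B_\rho(y)\times\mathbb B_\delta(y)$. At the center of a ball of radius $s$, a derivative of order $\ell$ of a harmonic function is bounded by $(d\ell/s)^\ell$ times the supremum of its modulus [14, Theorem 2.10]. The operator $\mathcal D^\ell$ is $2^\ell$ times a sum of $d^\ell$ derivatives of order $\ell$ in each variable. Since $\ell^\ell\le\mathrm e^\ell\ell!$ and $2\mathrm e^2d^3<400$, it follows that

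$$
|(\mathcal D^\ell\nabla_{y'}(M-M_{00}))(y,y)|\le c\,(2d)^\ell\frac{(d\ell)^{2\ell}}{(\delta\rho)^\ell}\le c\,(\ell!)^2\Big(\frac{400}{\delta\rho}\Big)^\ell,
$$

with $c$ independent of $\ell$. By (3.4), $\mathcal D^\ell\nabla_{y'}M=0$ for $\ell\ge2$. Combining these facts with (3.6) and $\rho>10^4\delta$, we arrive at

$$
\Big|\int_\Omega\frac{F(x)(x-y)}{|x-y|^{2d}}\,|x-y|^{-2\ell}\,\mathrm dx\Big|\le c\,(5\delta)^{-2\ell}\qquad\forall\ell\ge2.\tag{3.7}
$$

*Step 4. Conclusion.* The integrals in (3.7) are the moments of the image of the vector measure $|x-y|^{-2d}F(x)(x-y)\,\mathrm dx$ under the map $x\mapsto|x-y|^{-2}$. This image has compact support, and by Lemma 7.2 it vanishes on $((5\delta)^{-2},\infty)$. Now $\sum_i\partial_iF_{ij}=\Delta w_j$. Therefore, if $\chi\in C^\infty(\mathbb R)$ vanishes on $[16\delta^2,\infty)$, then

$$
\langle\Delta w,\chi(|\cdot-y|^2)\rangle=2\int_\Omega F(x)(x-y)\,\chi'(|x-y|^2)\,\mathrm dx=0.
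$$

This is true for every $y\in\mathbb B_\delta(y_0)$, so Lemma 7.3 shows that $w$ is harmonic in $\mathbb B_{4\delta}(y_0)$. Then $F$ is analytic in this ball and vanishes in $\mathbb B_{3\delta}(y_0)$. Hence it vanishes in $\mathbb B_{4\delta}(y_0)$, which contradicts (3.5).

Consequently, $U=\Omega$ and $F=0$. Thus $w\in H_0^1(\Omega)^d$ is harmonic, and $w=0$. □

### 3.2. Forces Generated by One Actuator

Let $\mathcal F$ be the Fréchet space of smooth vector fields supported in $\bar\omega_1$. For $g\in\mathcal F$, define elements of $Z$ by

$$
a_0(g):=Pg,\qquad a_{n+1}(g):=B(a_0(g),a_n(g)).
$$

Each map $a_n:\mathcal F\to C^\infty(\bar\Omega)^d$ is continuous. The idea of the next proof is that this iteration amplifies a small, rapidly oscillating perturbation of $g$ until it dominates.

**Theorem 3.2.** *There is a dense $G_\delta$ set $\mathcal A\subset\mathcal F$ such that, for every $g\in\mathcal A$, the space $G$ is contained in the closure in $V^*$ of the linear span of $\{B(a_n(g),a_n(g)):n\ge0\}$.*

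*Proof.* Given $\chi\in C_0^\infty(\omega_0)$, a unit vector $\eta$ and $\varepsilon>0$, let $\mathcal A(\chi,\eta,\varepsilon)$ be the set of all $g\in\mathcal F$ such that

$$
\|\lambda B(a_n(g),a_n(g))-P\operatorname{div}(\chi^2\eta\otimes\eta)\|_{V^*}<\varepsilon\quad\text{for some }n\ge0,\ \lambda\in\mathbb R.
$$

This set is open. To prove that it is dense, we fix $g_*\in\mathcal F$ and an integer $m\ge0$, and approximate $g_*$ in the norm of $C^m$.

*Step 1. Choice of the perturbation.* Let $\zeta$ be a unit vector orthogonal to $\eta$, and put $\sigma:=\zeta\cdot Pg_*$. There is a solenoidal field in $\mathcal F$ that equals $\zeta$ in $\omega_0$. Adding a small multiple of it to $g_*$ adds a constant to $\sigma$ in $\omega_0$. At most countably many level sets of $\sigma$ have positive measure, so we may assume that $\sigma\ne0$ almost everywhere in $\omega_0$. Choose $\tilde\chi\in C_0^\infty(\omega_0\cap\{\sigma\ne0\})$ with $\|\tilde\chi^2-\chi^2\|_{L^2}<\varepsilon$, and let

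$$
\phi:=\sqrt2\,\tilde\chi\,\sigma^{-m-2}\in C_0^\infty(\omega_0).
$$

For a sequence of smooth fields, write $Y_N=\mathcal O(N^\tau)$ if $\|Y_N\|_{W^{k,s}}\le c_{k,s}N^{\tau+k}$ for all $k\ge0$ and $2\le s<\infty$. This class is preserved by $P$. The Leibniz rule and the Hölder inequality give

$$
B(\mathcal O(N^\tau),\mathcal O(N^{\tau'}))=\mathcal O(N^{\tau+\tau'+1}),\qquad B(\mathcal O(N^\tau),b)=\mathcal O(N^\tau)\tag{3.8}
$$

for fields in $Z$, where $b$ is independent of $N$. For $\psi\in C_0^\infty(\omega_0)$, define

$$
\begin{aligned}
\Psi_n[\psi]&:=N^{-1}\big(\eta\,(\zeta\cdot\nabla)-\zeta\,(\eta\cdot\nabla)\big)\big(\psi\sin(N\zeta\cdot x+n\pi/2)\big)\\
&\phantom{:}=\psi\,\eta\cos(N\zeta\cdot x+n\pi/2)+\mathcal O(N^{-1}).
\end{aligned}
$$

These fields are solenoidal and supported in $\omega_0$, so they are fixed by $P$. Differentiating the leading term, we obtain

$$
B(Pg_*,\Psi_n[\psi])=N\Psi_{n+1}[\sigma\psi]+\mathcal O(1).\tag{3.9}
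$$

Set $g_N:=g_*+N^{-m-1}\Psi_0[\phi]$. Then $g_N\to g_*$ in $C^m$.

*Step 2. Amplification.* We claim that, for each fixed $n$,

$$
a_n(g_N)=a_n(g_*)+N^{n-m-1}Y_n,\qquad Y_n=\Psi_n[\sigma^n\phi]+\mathcal O(N^{-1}).\tag{3.10}
$$

This is clear for $n=0$. If it holds for $n$, then

$$
\begin{aligned}
a_{n+1}(g_N)=a_{n+1}(g_*)&+N^{n-m-1}B(Pg_*,Y_n)\\
&+N^{-m-1}B(\Psi_0[\phi],a_n(g_*))+N^{n-2m-2}B(\Psi_0[\phi],Y_n).
\end{aligned}
$$

By (3.8) and (3.9), the second term equals $N^{n-m}\Psi_{n+1}[\sigma^{n+1}\phi]+\mathcal O(N^{n-m-1})$, and the last two terms are $\mathcal O(N^{n-m-1})$. This proves (3.10).

For $n=m+2$, (3.10) gives

$$
N^{-1}a_n(g_N)=b_N+\mathcal O(N^{-1}),\qquad b_N:=\sqrt2\,\tilde\chi\,\eta\cos(N\zeta\cdot x+n\pi/2).
$$

Because $\eta\cdot\zeta=0$,

$$
\operatorname{div}(b_N\otimes b_N)=2\cos^2(N\zeta\cdot x+n\pi/2)\operatorname{div}(\tilde\chi^2\eta\otimes\eta)\rightharpoonup\operatorname{div}(\tilde\chi^2\eta\otimes\eta)\quad\text{in }X.
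$$

By (2.1) and the compactness of $H\subset V^*$, it follows that

$$
N^{-2}B(a_n(g_N),a_n(g_N))\to P\operatorname{div}(\tilde\chi^2\eta\otimes\eta)\quad\text{in }V^*.
$$

The distance from this limit to $P\operatorname{div}(\chi^2\eta\otimes\eta)$ is at most $\|\tilde\chi^2-\chi^2\|_{L^2}<\varepsilon$. Thus $g_N\in\mathcal A(\chi,\eta,\varepsilon)$ for large $N$.

*Step 3. The set $\mathcal A$.* Let $\chi$ run through a countable subset of $C_0^\infty(\omega_0)$ that is dense in $L^4(\omega_0)$. Let $\eta$ run through finitely many unit vectors for which the matrices $\eta\otimes\eta$ span the symmetric matrices, and let $\varepsilon=1,1/2,1/3,\dots$ By Baire's theorem, the intersection $\mathcal A$ of the corresponding sets is a dense $G_\delta$.

For $g\in\mathcal A$, the closed span in the statement contains $P\operatorname{div}(\chi^2\eta\otimes\eta)$ for these $\eta$ and all $\chi\in C_0^\infty(\omega_0)$. Each $\psi\in C_0^\infty(\omega_0)$ is a difference of two such squares, since $4\psi=(\chi_0+\psi)^2-(\chi_0-\psi)^2$ when $\chi_0=1$ on $\operatorname{supp}\psi$. Hence this span contains $G$. □

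## 4. Analysis of the Tracking Problem

We treat two cases in parallel. Each has a linear space $\mathcal U$ of admissible controls and a waiting time $T_0$.

**(L)** *Local controls:* $\mathcal U=C_0^\infty(I\times\omega)^d$ and $T_0=r$.

**(S)** *One actuator:* $\mathcal U=\{\theta g:\theta\in C_0^\infty(I)\}$ with a fixed $g\in\mathcal A$, and $T_0=3r$.

Let $0\le t_0<T$. An *exponent* on $(t_0,T)$ is a step function $p$ with values in $(0,\infty]$. Denote by $I_1,\dots,I_m$ its maximal open intervals of constancy, in increasing order, and by $p_1,\dots,p_m$ its values on them. Define

$$
\mathcal L^p(t_0,T):=\prod_{k=1}^mL^{p_k}(I_k,H),\qquad|v|_p:=\sum_{k=1}^m\|v\|_{L^{p_k}(I_k,H)}^{\min\{1,p_k\}},
$$

where the factor is understood to be $C(\bar I_k,H)$ if $p_k=\infty$. The function $|\cdot|_p$ is subadditive and defines the topology of this space. The relevant condition is

$$
\frac1{p(t)}+\frac1{p(t-r)}>1\qquad\text{for a.e. }t\in(t_0+r,T).\tag{4.1}
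$$

It is automatically satisfied if $T\le t_0+r$.

### 4.1. Replacement of Distributed Forces

In this subsection, $T>T_0$ and $p$ is an exponent on all of $I$ that satisfies (4.1) with $t_0=0$. Fix a compact set $K\subset O$. For $v\in C(\bar I,H)\cap L^2(I,H^1(\Omega)^d)$, put

$$
[v]:=\begin{cases}|v|_p+\|v(T)\|_H+\|P_Ov\|_{C(\bar I,L^2(O)^d)}+\|\nabla\times v\|_{L^2(I\times K)}&\text{in case (L)},\\ |v|_p+\|v(T)\|_H&\text{in case (S)}.\end{cases}
$$

This quantity is subadditive, and $[v_n]\to0$ whenever $v_n\to0$ in $V^2(I)$.

Let $\mathcal E$ be the set of all $h\in L^2(I,H)$ with the following property: for every $\lambda\in\mathbb R$, $q\in Q$ and $\varepsilon>0$, there is $\tilde q\in\mathcal U$ such that

$$
[S(q+\tilde q)-S(q+\lambda h)]<\varepsilon.
$$

Thus $\mathcal E$ consists of the forces that can be replaced by admissible controls in the presence of any other force. For $0\le s<T$, define

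$$
E(s):=\{a\in H:\ \theta a\in\mathcal E\ \text{ for all }\theta\in L^2(I)\text{ that vanish on }(0,s)\}.
$$

Clearly, $P\mathcal U\subset\mathcal E$ and $E(s)$ increases with $s$.

**Lemma 4.1.** *The set $\mathcal E$ is a linear subspace of $L^2(I,H)$, relatively closed for the norm of $L^2(I,V^*)$. Each $E(s)$ is a linear subspace of $H$, relatively closed for the norm of $V^*$.*

*Proof.* Let $h_1,h_2\in\mathcal E$. First replace $\lambda h_1$ by some $\tilde q_1\in\mathcal U$ in the presence of $q+\lambda h_2$. Then replace $\lambda h_2$ by some $\tilde q_2\in\mathcal U$ in the presence of $q+\tilde q_1$. Subadditivity gives $h_1+h_2\in\mathcal E$.

Now let $h_n\in\mathcal E$ converge to $h\in L^2(I,H)$ in $L^2(I,V^*)$. By (2.3) with $y=S(q+\lambda h)$, we have $S(q+\lambda h_n)\to S(q+\lambda h)$ in $V^2(I)$. Hence $h\in\mathcal E$. The assertions on $E(s)$ follow. □

The next lemma is where the delay is exploited.

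**Lemma 4.2.** *Let $r\le s<T$, $a\in E(s-r)\cap Z$ and $b\in E(s)\cap Z$. In case (L), assume also that $a,b\in G$. Then $B(a,b)\in E(s)$.*

*Proof.* By Lemma 4.1, it is enough to replace the force $\theta B(a,b)$ for an arbitrary $\theta\in C_0^\infty(J)$. Here $J\subset(s,T)$ is an open interval of length less than $r$ such that $p$ has a constant value $p_+$ on $J$ and a constant value $p_-$ on $J-r$. By (4.1), there is $\kappa\in\mathbb R$ with

$$
1-\frac1{p_+}<\kappa<\frac1{p_-}.
$$

Choose $\vartheta\in C_0^\infty(J)$ equal to one on $\operatorname{supp}\theta$, and $\phi\in C_0^\infty(0,1)$ with $\int\phi=0$ and $\int\phi^2=1$. For $0<\delta<1$, let $\phi_\delta$ be the $1$-periodic function that equals $\phi(t/\delta)$ on $[0,1]$. Define

$$
\beta_{1,N}(t-r):=\delta^{-\kappa}\vartheta(t)\phi_\delta(Nt),\qquad\beta_{2,N}(t):=-\delta^{\kappa-1}\theta(t)\phi_\delta(Nt),
$$

and $\xi_N:=\beta_{1,N}a+\beta_{2,N}b$. The two coefficients are supported in $J-r$ and in $J$, respectively. For fixed $\delta$, both tend to zero weakly-star in $L^\infty(I)$ as $N\to\infty$.

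The intervals $J-r$, $J$ and $J+r$ are disjoint. Hence only one of the four products in $B(\xi_N^r,\xi_N)$ survives, and

$$
B(\xi_N^r,\xi_N)=-\delta^{-1}\phi_\delta(Nt)^2\,\theta\,B(a,b)\rightharpoonup-\theta B(a,b)\quad\text{in }L^2(I,H).
$$

Given $q\in Q$, Theorem 2.3 now yields

$$
[S(q+\partial_t\xi_N)-S(q+\theta B(a,b))-\xi_N]\to0\qquad\text{as }N\to\infty.\tag{4.2}
$$

The supports of the coefficients have measure at most $c\delta$. Thus, uniformly in $N\ge1$,

$$
\|\beta_{1,N}\|_{L^{p_-}}\le c\,\delta^{1/p_--\kappa},\qquad\|\beta_{2,N}\|_{L^{p_+}}\le c\,\delta^{1/p_++\kappa-1},
$$

and both powers of $\delta$ are positive. Moreover, $\xi_N(T)=0$. In case (L), $\xi_N$ is a gradient in $O$, so the last two terms of $[\xi_N]$ vanish as well.

Given $\varepsilon>0$, we can therefore fix $\delta$ such that $[\xi_N]<\varepsilon$ for all $N$. Next, fix $N$ such that the left hand side of (4.2) is less than $\varepsilon$. The assumptions on $a$ and $b$ give $\partial_t\xi_N\in\mathcal E$. Hence there is $\tilde q\in\mathcal U$ with $[S(q+\tilde q)-S(q+\partial_t\xi_N)]<\varepsilon$. Altogether,

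$$
[S(q+\tilde q)-S(q+\theta B(a,b))]<3\varepsilon.\qquad\square
$$

**Theorem 4.3.** *Let $y\in H^{2,1}(I)$ coincide with the uncontrolled state $S(0)$ on $[0,T_0]$. Then for every $\varepsilon>0$ there is $q\in\mathcal U$ such that $[S(q)-y]<\varepsilon$.*

*Proof.* In case (L), we have $G\subset E(0)$.

In case (S), we have $a_0(g)\in E(0)$. By Lemma 4.2 and induction, $a_n(g)\in E(r)$ for all $n$. Another application of the lemma gives $B(a_n(g),a_n(g))\in E(2r)$. Hence $G\subset E(2r)$ by Theorem 3.2 and Lemma 4.1.

In both cases, therefore, $G\subset E(T_0-r)$. By Lemma 4.2, $E(T_0)$ contains $G$ and all $B(a,b)$ with $a,b\in G$. Theorem 3.1 and Lemma 4.1 imply that $E(T_0)=H$. By Lemma 4.1 again, $\mathcal E$ contains every element of $L^2(I,H)$ that vanishes on $(0,T_0)$.

Put $y=z$ on $I_r$ and $h:=\partial_ty+\nu Ay+B(y^r,y)-Pf$. Then $h\in L^2(I,H)$ by (2.4), $h=0$ on $(0,T_0)$ and $y=S(h)$. Since $h\in\mathcal E$, the theorem follows. □

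### 4.2. Velocity Tracking and Sharp Exponents

We return to exponents on $(t_0,T)$ and begin with smooth targets.

**Corollary 4.4.** *Let $T_0\le t_0<T$ and let $p$ be an exponent on $(t_0,T)$ satisfying (4.1). If $p_1=\infty$, assume that $t_0>T_0$. For every $v\in C^\infty(\bar I,D(A))$, there are $q_n\in\mathcal U$ such that $u_n=S(q_n)$ satisfies*

$$
u_n\to v\ \text{ in }\mathcal L^p(t_0,T),\qquad u_n(T)\to v(T)\ \text{ in }H.
$$

*In case (L), given a compact set $K\subset O$, one can also achieve that $\nabla\times u_n\to\nabla\times v$ in $L^2((t_0,T)\times K)$ and, if $t_0>r$, that $P_Ou_n\to P_Ov$ in $C([t_0,T],L^2(O)^d)$.*

*Proof.* Extend $p$ by the value $1/2$ to $(0,t_0)$. The extension satisfies (4.1) on all of $(r,T)$. Let $\chi_\tau$ be smooth, with values in $[0,1]$, equal to zero for $t\le T_0$ and to one for $t\ge T_0+\tau$. Put

$$
y_\tau:=(1-\chi_\tau)S(0)+\chi_\tau v.\tag{4.3}
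$$

If $t_0>T_0$, then $y_\tau=v$ on $[t_0,T]$ for small $\tau$. If $t_0=T_0$, then $p_1<\infty$. In that case $y_\tau\to v$ in $\mathcal L^p(t_0,T)$ and in $L^2(t_0,T;V)$ as $\tau\to0$, while $y_\tau(T)=v(T)$ for small $\tau$. It remains to apply Theorem 4.3 to $y_\tau$. □

We can now prove the main result.

**Theorem 4.5.** *Assume (A). Let $0\le t_0<T$ and let $p$ be an exponent on $(t_0,T)$.*

*(a) In case (L) or (S), suppose that $t_0\ge T_0$, with strict inequality if $p_1=\infty$, and that (4.1) holds. Then the states $S(q)$ with $q\in\mathcal U$ are dense in $\mathcal L^p(t_0,T)$. If $p_m<\infty$, then the pairs $(S(q),S(q)(T))$ are dense in $\mathcal L^p(t_0,T)\times H$.*

*(b) Suppose that (4.1) fails, or that $t_0<r$ and $p_1\ge1$. Then the states of all controls $q\in Q$ that vanish outside $I\times\omega$ form a nowhere dense subset of $\mathcal L^p(t_0,T)$.*

*Proof.* (a) Two adjacent intervals cannot both carry the exponent $\infty$. On an interval with a finite exponent, a function can be changed near the endpoints with a small error. Hence $C([t_0,T],H)$ is dense in $\mathcal L^p(t_0,T)$, and if $p_m<\infty$, the value at $T$ can be prescribed. Continuous curves in $H$ are uniform limits of curves in $C^\infty(\bar I,D(A))$. The claim thus follows from Corollary 4.4.

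(b) If (4.1) fails, choose an open interval $J\subset(t_0+r,T)$ such that $p=p_+$ on $J$ and $p=p_-$ on $J-r$, with $1/p_++1/p_-\le1$. In particular, $p_\pm\ge1$. In the other case, choose $J\subset I_1\cap(0,r)$, and interpret $v^r$ on $J$ as the given function $z^r$.

Fix a nonzero solenoidal field $\varphi\in C_0^\infty(J\times O)^d$ and define

$$
\Phi(v):=\int_J\int_O\Big(v\cdot\big(\partial_t\varphi+\nu\Delta\varphi+(v^r\cdot\nabla)\varphi\big)+f\cdot\varphi\Big)\,\mathrm dx\,\mathrm dt.
$$

By the Hölder inequality, $\Phi$ is continuous on $\mathcal L^p(t_0,T)$. It vanishes on all the states in question. If its zero set had an interior point, then $\Phi$ would vanish identically, because it is a polynomial on every line through that point. This is impossible, since

$$
\Phi(\varphi)-\Phi(0)=-\nu\|\nabla\varphi\|_{L^2(J\times O)}^2\ne0.\qquad\square
$$

**Corollary 4.6.** *(a) Let $1\le p<\infty$ be constant and $0\le t_0<T$. In case (L), the states are dense in $L^p(t_0,T;H)$ if and only if $t_0\ge r$ and, in addition, $p<2$ or $T-t_0\le r$. In case (S) with $t_0\ge3r$, they are dense if and only if $p<2$ or $T-t_0\le r$.*

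*(b) The final histories $u(T+\cdot)$ are dense in $C([-r,0],H)$ if $T>2r$ in case (L), and if $T>4r$ in case (S). They are nowhere dense if $r\le T<2r$.*

*Proof.* Apply Theorem 4.5. For (b), take $t_0=T-r$ and $p=\infty$. □

Tracking is also possible for all times and with any weight. In the next statement, the controls are of type (L) or (S), but need not have compact support in time.

**Corollary 4.7.** *Let $1\le p<2$, $f\in L^2_{\rm loc}([0,\infty),X)$ and $u_d\in L^p_{\rm loc}([0,\infty),H)$. Let $\varrho$ be a positive continuous function on $[0,\infty)$. For every $\varepsilon>0$, there is a smooth control whose state satisfies*

$$
\int_{T_0}^\infty\varrho(t)\,\|u(t)-u_d(t)\|_H^p\,\mathrm dt\le\varepsilon.
$$

*Proof.* We construct controls $q_n$, supported in $(0,T_0+n)$, for which the integral over $(T_0,T_0+n)$ is strictly less than $\varepsilon$. Start with $q_0=0$.

Given $q_n$, regard $n$ as the initial time, the current state as the initial velocity and history, and $f+q_n$ as the given force. These data satisfy (A). Apply Theorem 4.3 on $(n,T_0+n+1)$, with the constant exponent $p$, to a curve of the form (4.3). We obtain an admissible correction supported in this interval. The new state is as close as we wish in $L^p$ to the old one on $(n,T_0+n)$, and to $u_d$ on $(T_0+n,T_0+n+1)$. Adding the correction to $q_n$ defines $q_{n+1}$.

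Since $q_{n+1}=q_n$ on $(0,n)$, the controls and the states are eventually constant on every bounded interval. The limit control has the required property. □

**Remark 4.8.** Tracking in $L^1$ controls the fluid particles uniformly in time. Let $u_d\in C([t_0,T],V\cap W^{1,\infty}(\Omega)^d)$ have the flow $\Xi_d$, and let $\Xi$ be the measure preserving flow [10] of a state $u$. Suppose both start from the identity at $t_0$. Then

$$
\|\Xi(t)-\Xi_d(t)\|_{L^2}\le\int_{t_0}^t\big(\|u-u_d\|_H+c\,\|\Xi-\Xi_d\|_{L^2}\big)\,\mathrm ds,
$$

with $c$ depending only on $u_d$. By the Gronwall lemma and Corollary 4.6, the left hand side can be made arbitrarily small on all of $[t_0,T]$ if $t_0\ge T_0$.

### 4.3. Vorticity Tracking and the Equation Without Delay

In case (L), the oscillations that prevent uniform tracking are potential flows outside the control region. They therefore do not affect the rotational part.

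**Theorem 4.9.** *Let $r<t_0<T$, $1\le p<2$ and $u_d\in C([t_0,T],H)\cap L^2(t_0,T;V)$. There are controls $q_n\in C_0^\infty(I\times\omega)^d$ such that the states $u_n=S(q_n)$ satisfy*

$$
u_n\to u_d\ \text{ in }L^p(t_0,T;H),\qquad P_Ou_n\to P_Ou_d\ \text{ in }L^\infty(t_0,T;L^2(O)^d),\tag{4.4}
$$

*and $\nabla\times u_n\to\nabla\times u_d$ in $L^2((t_0,T)\times K)$ for every compact $K\subset O$.*

*Proof.* By spectral projection and mollification in time, $u_d$ is a limit of curves from $C^\infty(\bar I,D(A))$ in $C([t_0,T],H)\cap L^2(t_0,T;V)$. Apply Corollary 4.4 to these curves and to an exhaustion of $O$ by compact sets, and take a diagonal sequence. □

This theorem holds for every delay $0<r<t_0$, but not for $r=0$. We say that $v\in L^2(t_0,T;H)$ *solves the Navier–Stokes equation in $O$* if

$$
\int_{t_0}^T\int_O\Big(v\cdot\big(\partial_t\varphi+\nu\Delta\varphi+(v\cdot\nabla)\varphi\big)+f\cdot\varphi\Big)\,\mathrm dx\,\mathrm dt=0\tag{4.5}
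$$

for all solenoidal $\varphi\in C_0^\infty((t_0,T)\times O)^d$. Every weak solution of (1.1) with $r=0$ and a control supported in $\omega$ has this property.

**Proposition 4.10.** *Let $u_d\in C([t_0,T],H)$. If each $u_n$ solves the Navier–Stokes equation in $O$ and (4.4) holds with $p=1$, then $u_d$ solves the Navier–Stokes equation in $O$.*

*Proof.* In $O$, write $u_n=v_n+\nabla\phi_n$, where $v_n:=u_d+P_O(u_n-u_d)$. Then $v_n\to u_d$ in $L^\infty(t_0,T;L^2(O)^d)$ and $\nabla\phi_n\to0$ in $L^1(t_0,T;L^2(O)^d)$. The function $\phi_n$ is harmonic in $x$, so that

$$
\int_O\nabla\phi_n\cdot(\nabla\phi_n\cdot\nabla)\varphi\,\mathrm dx=-\frac12\int_O\varphi\cdot\nabla|\nabla\phi_n|^2\,\mathrm dx=0.
$$

The mixed products of $v_n$ and $\nabla\phi_n$ tend to zero in $L^1((t_0,T)\times O)$. Hence we may pass to the limit in (4.5). □

## 5. Analysis of the Optimal Control Problem

Let $Q_{\rm ad}$ be the closure of $\mathcal U$ in $Q$. It equals $L^2(I\times\omega)^d$ in case (L) and $\{\theta g:\theta\in L^2(I)\}$ in case (S). Fix $1\le p<\infty$, $0\le t_0<T$, targets $u_d\in L^p(t_0,T;H)$ and $u_T\in H$, and a compact set $K\subset O$. Let $\alpha_T,\alpha_R\ge0$, with $\alpha_R=0$ in case (S). Define

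$$
\mathcal J(u):=\frac1p\int_{t_0}^T\|u-u_d\|_H^p\,\mathrm dt+\frac{\alpha_T}2\|u(T)-u_T\|_H^2+\frac{\alpha_R}2\int_{t_0}^T\int_K|\nabla\times u|^2\,\mathrm dx\,\mathrm dt,
$$

and consider for $\alpha>0$ the problem

$$
m(\alpha):=\inf_{q\in Q_{\rm ad}}\Big(\mathcal J(S(q))+\frac\alpha2\|q\|_Q^2\Big).\tag{P$_\alpha$}
$$

The choice $p=2$, $t_0=0$, $\alpha_R=0$ in case (L) gives the cost functional of [22, Sect. 5.3]. We compare $m(\alpha)$ with

$$
m_0:=\inf\{\mathcal J(v):v\in C^\infty(\bar I,D(A))\},
$$

where no state equation is imposed.

**Theorem 5.1.** *For every $\alpha>0$, the problem (P$_\alpha$) has a global solution $q_\alpha^\star$. Let $u_\alpha^\star=S(q_\alpha^\star)$.*

*(a) Suppose that $t_0\ge T_0$, and that $p<2$ or $T-t_0\le r$. Then, as $\alpha\to0$,*

$$
m(\alpha)\to m_0,\qquad\alpha\|q_\alpha^\star\|_Q^2\to0.
$$

*If $\alpha_R=0$, then $m_0=0$ and $u_\alpha^\star\to u_d$ in $L^p(t_0,T;H)$. If in addition $\alpha_T>0$, then $u_\alpha^\star(T)\to u_T$ in $H$.*

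*(b) Suppose that $t_0<r$, or that $p\ge2$ and $T-t_0>r$. Then for all $u_d$ in an open and dense subset of $L^p(t_0,T;H)$,*

$$
\inf_{\alpha>0}\|u_\alpha^\star-u_d\|_{L^p(t_0,T;H)}>0.
$$

*Proof.* A minimizing sequence is bounded in the closed subspace $Q_{\rm ad}$, so a subsequence converges weakly. By Remark 2.4, the states converge in $V^2(I)$, where $\mathcal J$ is continuous. The weak limit is therefore a solution.

(a) Every state is a limit in $V^2(I)$ of curves from $C^\infty(\bar I,D(A))$. Hence

$$
m(\alpha)\ge m_0+\frac\alpha2\|q_\alpha^\star\|_Q^2.
$$

On the other hand, given $\varepsilon>0$, Corollary 4.4 provides $q\in\mathcal U$ with $\mathcal J(S(q))\le m_0+\varepsilon$. This control does not depend on $\alpha$, so $\limsup_{\alpha\to0}m(\alpha)\le m_0+\varepsilon$. The two limits follow.

If $\alpha_R=0$, then $m_0=0$, because the pairs $(v,v(T))$ with smooth $v$ are dense in $L^p(t_0,T;H)\times H$. Thus $\mathcal J(u_\alpha^\star)\to0$, which gives the remaining claims.

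(b) By Theorem 4.5(b), the complement of the closure of $S(Q_{\rm ad})$ in $L^p(t_0,T;H)$ is open and dense. Each of its elements has a positive distance from $S(Q_{\rm ad})$. □

## 6. Conclusion

With a delay in the convection, a force in an arbitrarily small region approximately reproduces the effect of any distributed force that acts after one delay period. One generic actuator does the same after three. The velocity can then follow any target in $L^p$ with $p<2$, and uniformly on one delay interval. For the quadratic tracking functional on longer windows, a generic target keeps a positive error however small the Tikhonov parameter is. Theorem 4.9 and Proposition 4.10 show that an arbitrarily small delay can change the optimal value of a tracking problem with no cost on the control.

Several questions remain. The proofs give no estimate for the size of the controls, and hence no rate in Theorem 5.1. The limit of $m(\alpha)$ under the assumptions of Theorem 5.1(b) has not been identified. The actuators are generic rather than explicit, and the waiting time $3r$ is not claimed to be optimal. For $r=0$, we have not decided whether tracking in $L^p$ alone, with $1\le p<2$ and no condition on the rotational part, is possible.

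## 7. Appendix

The first lemma was used in the proof of Theorem 2.3.

**Lemma 7.1.** *Let $Y$ be a Banach space, $k\in L^1(0,T';Y)$ and $\beta_N\overset{*}{\rightharpoonup}0$ in $L^\infty(0,T')$. Then the functions $t\mapsto\int_0^t\beta_N(s)k(t-s)\,\mathrm ds$ tend to zero in $C([0,T'],Y)$.*

*Proof.* The primitives $\int_0^t\beta_N(s)\,\mathrm ds$ are uniformly Lipschitz and tend to zero pointwise, hence uniformly. This proves the claim for step functions $k$. The general case follows by density, since the norm of the convolution is at most $\|\beta_N\|_{L^\infty}\|k\|_{L^1}$. □

The other two lemmas are classical and were used in the proof of Theorem 3.1.

**Lemma 7.2.** *Let $\sigma$ be a finite signed measure on $\mathbb R$ with compact support, and let $\kappa>0$. If $|\int t^\ell\,\mathrm d\sigma|\le c\kappa^\ell$ for all $\ell\ge2$, then $\operatorname{supp}\sigma\subset[-\kappa,\kappa]$.*

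*Proof.* The function $C(\lambda):=\int(\lambda-t)^{-1}\,\mathrm d\sigma(t)$ is holomorphic off the real axis. For large $|\lambda|$, it equals $\sum_\ell\lambda^{-\ell-1}\int t^\ell\,\mathrm d\sigma$. This series converges for $|\lambda|>\kappa$, and agrees with $C$ at all nonreal points of that region. Hence $C(t-i\varepsilon)-C(t+i\varepsilon)\to0$ as $\varepsilon\downarrow0$, locally uniformly in $|t|>\kappa$. This difference is $2\pi i$ times the Poisson integral of $\sigma$, which converges to $\sigma$ in the sense of distributions. □

**Lemma 7.3.** *Let $\mu$ be a distribution in a neighborhood of the closure of $\mathbb B_{\delta+R}(y_0)$. Let $\mathcal C$ be the set of $\chi\in C^\infty(\mathbb R)$ that vanish on $[R^2,\infty)$. If $\langle\mu,\chi(|\cdot-y|^2)\rangle=0$ for all $y\in\mathbb B_\delta(y_0)$ and $\chi\in\mathcal C$, then $\mu=0$ in $\mathbb B_R(y_0)$.*

*Proof.* Differentiation in $y_i$ gives $\langle\mu,(x_i-y_i)\chi'(|x-y|^2)\rangle=0$. Since $\chi\mapsto\chi'$ maps $\mathcal C$ onto itself, $x_i\mu$ satisfies the same hypothesis as $\mu$. By induction, the compactly supported distribution $\chi(|\cdot-y_0|^2)\mu$ annihilates all polynomials, and therefore vanishes. Choose $\chi$ positive on $[0,R^2)$. □
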